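# Ridge Regression Ensembles From One Deleted Observation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the theorem of Didisheim, Kelly and Malamud on ensembles of high-dimensional ridge regressions: the formula for the limiting risk, the optimal penalties and weights, and the dominance of the ensemble over one large regression. We delete a single observation and compare its training and test residuals. The comparison determines the mean of the ridge estimator, and an exact identity turns the mean into the risk. The argument works for any label, so the features that a sub-model omits need no separate analysis. No result of random matrix theory is assumed, and the only tool we quote is the Efron–Stein inequality.

***Keywords*** Ridge regression · Ensembles · Leave-one-out · High complexity

## 1 Introduction

A forecaster with many features can fit one "flat" ridge regression on all of them, or fit a regression on each of $K$ groups and combine the forecasts. Didisheim, Kelly and Malamud [1] compare these procedures when the number of features is proportional to the sample size. They compute both limiting risks and show that, under heavy shrinkage, the ensemble wins whenever the groups carry unequal signal.

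The hard part is the risk of a sub-model. Its labels depend on features that it does not see, so its squared error involves two resolvents and two sample cross-covariance matrices. The proof in [1] expands this product by deleting pairs of observations and then studies the resulting terms. It also imports limit theorems for resolvents and Vitali's theorem.

In this paper, we avoid that expansion. Take a ridge regression with penalty $\lambda$ and an arbitrary label $y$. Let $r_\lambda$ be the residual of one observation, and let $e_\lambda$ be its residual when it is left out of the fit. For a deterministic number $\kappa(\lambda)$,

$$r_\lambda/\lambda\approx e_\lambda/\kappa(\lambda).$$

We insert this approximation into two exact identities. The first is the normal equation, which gives the mean of the estimator and hence $E[ye_\lambda]$. The second is

$$(\mu-\lambda)\,E\Big[\frac{r_\lambda}{\lambda}\frac{r_\mu}{\mu}\Big]=E\Big[y\Big(\frac{r_\lambda}{\lambda}-\frac{r_\mu}{\mu}\Big)\Big],$$

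which then gives $E[e_\lambda e_\mu]$. Letting $\mu\to\lambda$ yields the test error.

This one calculation covers the sub-models, the flat model and mixtures of penalties, and so proves all four propositions of [1]. Optimality of the penalty follows from Pythagoras' theorem, and dominance of the ensemble from the Cauchy–Schwarz inequality. We also obtain dominance at every penalty once complexity is high enough.

## 2 Related Literature

The risk of a single ridge regression is well understood. Dobriban and Wager [2] derive it for a correctly specified model from the theorem of Ledoit and Péché [3]. Omitted features are treated in [4, 5], group-specific penalties in [6], and feature-subsampled ensembles in [7]. Patil and Du [8] allow arbitrary labels. They split the label into a linear part and a remainder, and combine deterministic equivalents for resolvents with further concentration lemmas for the remainder; see also [9, 10]. Our Lemma 2 is a result of this known type. What we contribute is the short route through it, which needs no such split.

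The ingredients have a history as well. Proportionality of training and test residuals is the idea behind generalized cross-validation [11], whose high-dimensional theory is developed in [9, 12, 13]. Centering a leave-one-out quadratic form at its expectation is a standard way to find the mean of a resolvent [e.g. 14]. Exchangeability is used in [15] to obtain elementary upper bounds on ridge risk.

The closest argument we know is that of Stark and Dörnemann [16]. They replace the population covariance between two resolvents by the sample covariance, and then take a divided difference. Their proof uses Stieltjes transform estimates and averaging bounds for dependent quadratic forms, and it gives rates that we do not pursue. We take the divided difference on scalar residuals and in expectation. This makes averaging bounds unnecessary and accounts for the omitted features automatically.

## 3 Theoretical Results: Linear Ensembling

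### 3.1 Data and Risk

The features $x_i\in\mathbb R^p$ are i.i.d. with covariance $\Sigma$. They are divided into blocks $x_i(k)\in\mathbb R^{p_k}$ with covariances $\Sigma(k)$, $k=1,\dots,K$. We keep $K$ fixed and let $n\to\infty$ with $p_k/n\to c_k\in(0,\infty)$. The labels are

$$y_i=x_i^\top\beta+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where the errors are i.i.d. with mean zero and variance one. The feature matrix $X$, the errors and $\beta$ are independent.

We write $|v|$ for the Euclidean norm, $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms, and $\langle v,w\rangle_\Sigma=v^\top\Sigma w$, with associated norm $|v|_\Sigma$. Following [1], define

$$Risk(\hat\beta)=E\big[\,|\hat\beta-\beta|_\Sigma^2\mid X\big].\tag{2}$$

A formula for $Risk^*$ asserts that (2) converges to the stated value in $L^1$, and therefore in probability.

### 3.2 Ridge Regression Ensembles

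For $\lambda>0$, sub-model $k$ is

$$\hat\beta(\lambda;k)=\Big(\lambda I+\frac1n\sum_i x_i(k)x_i(k)^\top\Big)^{-1}\frac1n\sum_i x_i(k)y_i,\tag{3}$$

padded with zeros when viewed in $\mathbb R^p$. The flat estimator $\hat\beta(\lambda)$ uses $x_i$ in place of $x_i(k)$.

**Assumption 1** *We have $x=\Sigma^{1/2}z$, where the coordinates of $z$ are independent, with mean zero, variance one and uniformly bounded fourth moments.*[^1]

**Assumption 2** *The norms $\|\Sigma(k)\|$ are bounded, and the eigenvalue distribution of $\Sigma(k)$ converges to a law $H_k$ on $(0,\infty)$. With $\Sigma_0=\operatorname{diag}(\Sigma(1),\dots,\Sigma(K))$, the matrix $D=\Sigma-\Sigma_0$ satisfies $\|D\|_F^2=o(n)$.*

**Assumption 3** *We have $E\beta=0$ and $E[\beta(k)\beta(k)^\top]=b_{k,n}I/p_k$, where $b_{k,n}\to b_k>0$.*

The third-moment and Lindeberg conditions of [1], and its fourth-moment condition on $\beta$, are not needed.

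[^1]: Independence is implicit in [1], where it underlies the concentration of quadratic forms (Lemma 1 there). We use it only through (10). Some such condition is necessary. Take $\Sigma=I$, and let $z$ be a standard Gaussian vector multiplied by $0$ or $\sqrt2$ according to one fair coin. The moment conditions hold, but on nonzero rows the omitted blocks contribute noise of variance $2\sum_{l\ne k}b_l$. The optimal penalty becomes $c_k(1+2\sum_{l\ne k}b_l)/b_k$, which differs from that in Proposition 1.

### 3.3 Main Results

Each regression is described by a signal strength $b$, a complexity $c$ and a spectral law $H$, whose moments are $\sigma_j=\int t^j\,dH$. A subscript $k$ indicates the choice $(b_k,c_k,H_k)$. Set

$$\bar b=\sum_k b_k\sigma_{1,k},\qquad Y=1+\bar b,\qquad s=Y-b\sigma_1.$$

Thus $Y$ is the limiting variance of the label, and $s$ is the part due to noise and omitted features.

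Define $\kappa=\kappa(\lambda)>0$ by

$$\frac\lambda\kappa+c\int\frac{t}{t+\kappa}\,dH(t)=1.\tag{4}$$

The left side falls from $\infty$ to $0$ with negative derivative in $\kappa$, so the solution exists, is unique, and is smooth in $\lambda$. Put

$$\nu(\lambda)=\int\frac{t^2}{t+\kappa}\,dH(t),\qquad\text{so that (4) reads}\qquad \kappa=\lambda+c(\sigma_1-\nu).\tag{5}$$

This is the function $\nu$ of [1], as we verify after Lemma 2. Finally, let

$$\Gamma(\lambda,\mu)=\frac{(b\mu-cs)\nu(\mu)-(b\lambda-cs)\nu(\lambda)}{\mu-\lambda}.\tag{6}$$

With $\hat\nu=\nu+\lambda\nu'$, its continuous extension to the diagonal is

$$\Gamma(\lambda,\lambda)=b\hat\nu(\lambda)-cs\,\nu'(\lambda).\tag{7}$$

#### 3.3.1 Ensembling Across Feature Groups

**Proposition 1 (Risk of the Ensemble)** *For all $\alpha_k\in\mathbb R$ and $\lambda_k>0$,*

$$Risk^*\Big(\sum_k\alpha_k\hat\beta(\lambda_k;k)\Big)=\sum_k\Big[b_k\sigma_{1,k}-2\alpha_kb_k\nu_k(\lambda_k)+\alpha_k^2\big(b_k\hat\nu_k(\lambda_k)-c_ks_k\nu_k'(\lambda_k)\big)\Big].\tag{8}$$

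*The $k$th summand is the limit of $E[\,|\alpha_k\hat\beta(\lambda_k;k)-\beta(k)|^2_{\Sigma(k)}\mid X]$. For given $\lambda_k$, the best weight is $\alpha_{*k}=b_k\nu_k(\lambda_k)/\Gamma_k(\lambda_k,\lambda_k)$. The pair $(\alpha_k,\lambda_k)=(1,c_ks_k/b_k)$ is a joint minimizer. In particular, $c_ks_k/b_k$ is an optimal penalty when $\alpha_k=1$.*

The flat model omits nothing, and it obeys the same formula with $s=1$.

**Proposition 2 (Risk of the Flat Model)** *Let $H_k=H$ for all $k$, and take $b=\sum_kb_k$ and $c=\sum_kc_k$. Then*

$$Risk^*(a\hat\beta(\lambda))=\bar b-2ab\nu(\lambda)+a^2\big(b\hat\nu(\lambda)-c\nu'(\lambda)\big).\tag{9}$$

*For given $\lambda$, the best scale is $a_*=b\nu(\lambda)/\Gamma(\lambda,\lambda)$. The pair $(a,\lambda)=(1,c/b)$ is a joint minimizer.*

We now compare the two procedures at a common penalty.

**Proposition 3** *Let $H_k=H$ and $c_k=c$ for all $k$, and suppose that the $b_k$ are not all equal. For every $c_0>0$ there is a $T$, depending only on $c_0$, $H$ and the $b_k$, such that*

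$$Risk^*\Big(\sum_k\alpha_{*k}\hat\beta(\lambda;k)\Big)<\min_a Risk^*(a\hat\beta(\lambda))$$

*whenever $c\ge c_0$, $\lambda>0$ and $\lambda+c\ge T$.*

Fixing $c$ and taking $\lambda$ large gives Proposition 3 of [1]. Taking $c$ large shows that the ensemble wins at every penalty, including the one that is optimal for the flat model. The latter effect is described in [1] and displayed in its Figure 6.

#### 3.3.2 Ensembling Across Ridge Penalties

**Proposition 4** *In the setting of Proposition 2, fix $\lambda_1,\dots,\lambda_L>0$. Let $\gamma=(b\nu(\lambda_\ell))_\ell$ and $\mathbf\Gamma=(\Gamma(\lambda_\ell,\lambda_m))_{\ell,m}$. Then*

$$Risk^*\Big(\sum_\ell w_\ell\hat\beta(\lambda_\ell)\Big)=\bar b-2w^\top\gamma+w^\top\mathbf\Gamma w.$$

*The minimum is $\bar b-\gamma^\top\mathbf\Gamma^{-1}\gamma$, attained at $w=\mathbf\Gamma^{-1}\gamma$. If $\mathbf\Gamma$ is singular, the inverse is read as a pseudoinverse.*[^2]

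[^2]: Substituting $\lambda\xi(\lambda)=c(\sigma_1-\nu(\lambda))$ and $s=1$ in (6) gives the expression for $\Gamma$ in [1]. The factor $b$ in $\gamma$ is missing from the statement printed there. The case $L=1$ and (9) show that it is required.

## 4 Conclusions

The risk of a ridge ensemble follows from the proportionality of training and test residuals. A sub-model depends on the label, asymptotically, only through its second moment and its covariance with the included features. This is why omitted groups enter the answer as extra noise, and why the proof never has to examine them.

## A Proofs

We write $\|W\|_q=(E|W|^q)^{1/q}$ for random scalars and vectors. Constants $C$ may depend on the fixed penalties, but not on $n$. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks, so $\|\Sigma\|\le C$.

For symmetric $A$, independence gives $\operatorname{Var}(z^\top Az)=\sum_iA_{ii}^2\operatorname{Var}(z_i^2)+2\sum_{i\ne j}A_{ij}^2$. Hence

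$$\operatorname{Var}(x^\top Ax)\le C\|A\|_F^2,\qquad\|v^\top x\|_4\le C|v|,\tag{10}$$

where the second bound follows by taking $A=vv^\top$.

We use the Efron–Stein inequality [17, Theorem 3.1] in the following form. If $F$ is a square-integrable symmetric function of $n$ i.i.d. observations, and $\tilde F$ is any function of the first $n-1$, then $\operatorname{Var}F\le n\|F-\tilde F\|_2^2$.

### A.1 One Regression With an Arbitrary Label

Let $u$ be a block $x(k)$, or the whole vector $x$ in the setting of Proposition 2, and let $S$ be its covariance. In either case the eigenvalue distribution of $S$ tends to the corresponding $H$. For $u=x$, this holds because $\operatorname{tr}\Sigma^j-\operatorname{tr}\Sigma_0^j=O(\sqrt n\|D\|_F)=o(n)$ for each $j$.

In this subsection, $y$ is **any** random variable jointly distributed with $u$ such that $\|y\|_4\le1$. All estimates are uniform over such labels. Put $g=E[uy]$. Take i.i.d. copies $(u_i,y_i)$, with $(u_n,y_n)=(u,y)$, and define

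$$R=\Big(\lambda I+\frac1n\sum_iu_iu_i^\top\Big)^{-1},\qquad\hat\beta=R\,\frac1n\sum_iu_iy_i,\qquad r_i=y_i-u_i^\top\hat\beta.$$

We attach the penalty as a subscript when needed. Define $\tilde R$ and $\tilde\beta$ by dropping the $n$th term of each sum, keeping the factor $1/n$. They are independent of $(u,y)$. Set

$$r=r_n,\qquad e=y-u^\top\tilde\beta,\qquad h=u^\top\tilde Ru/n\ge0,\qquad\Delta=\hat\beta-\tilde\beta.$$

We have

$$\lambda\hat\beta=\frac1n\sum_iu_ir_i,\qquad\Delta=\frac rn\tilde Ru,\qquad e=(1+h)r.\tag{11}$$

The first identity is the normal equation. Subtracting the normal equation of $\tilde\beta$ gives the second, and multiplying the second by $u^\top$ gives the third.

Comparing the ridge objective at its minimizer and at zero shows that $\lambda|\hat\beta|^2$ and $\lambda|\tilde\beta|^2$ are at most $n^{-1}\sum_iy_i^2$. Thus $\|\hat\beta\|_4,\|\tilde\beta\|_4\le C$, and $\|e\|_4\le C$ by (10). Since $|\tilde Ru|^2\le nh/\lambda$, (11) gives $|\Delta|^2\le e^2/(\lambda n)$. Consequently, for any vector $w$ determined by the first $n-1$ observations,

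$$\|\Delta\|_4\le\frac C{\sqrt n},\qquad\|w^\top\Delta\|_2\le\frac{\|e\|_4\,\|w^\top\tilde Ru\|_4}{n}\le\frac{C\|w\|_4}{n}.\tag{12}$$

**Lemma 1** *For deterministic $v$ and $M$ with $|v|\le1$ and $\|M\|\le1$, each of $v^\top\hat\beta$, $\hat\beta_\lambda^\top S\hat\beta_\mu$ and $n^{-1}\operatorname{tr}(MR)$ has variance at most $C/n$.*

**Proof of Lemma 1.** Deleting the last observation changes these quantities by

$$v^\top\Delta,\qquad\tilde\beta_\lambda^\top S\Delta_\mu+\tilde\beta_\mu^\top S\Delta_\lambda+\Delta_\lambda^\top S\Delta_\mu,\qquad n^{-1}\operatorname{tr}(M(R-\tilde R)).$$

The first two have $L^2$ norm at most $C/n$ by (12). The third is at most $1/(\lambda n)$ in absolute value, because $\tilde R-R$ has rank at most one and lies between $0$ and $I/\lambda$. Apply the Efron–Stein inequality. $\square$

**Lemma 2** *Put $\bar\beta_\lambda=(S+\kappa(\lambda)I)^{-1}g$, $N_\lambda=g^\top\bar\beta_\lambda$ and $Y_n=Ey^2$. Then $|E\hat\beta_\lambda-\bar\beta_\lambda|\to0$, and for $\lambda\ne\mu$,*

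$$E[\hat\beta_\lambda^\top S\hat\beta_\mu]=N_\lambda+N_\mu-Y_n+\frac{\kappa(\mu)(Y_n-N_\lambda)-\kappa(\lambda)(Y_n-N_\mu)}{\mu-\lambda}+o(1).\tag{13}$$

**Proof of Lemma 2.** *The residuals.* Given $\tilde R$, the variable $h$ has variance at most $C/n$ by (10), and mean $n^{-1}\operatorname{tr}(S\tilde R)=n^{-1}\operatorname{tr}(SR)+O(1/n)$. Lemma 1 therefore gives $\operatorname{Var}h\le C/n$.

Let $\kappa_n=\lambda(1+Eh)\in[\lambda,C]$, which does not depend on the label. The variable $\delta=1/(\lambda(1+h))-1/\kappa_n$ satisfies $\lambda|\delta|\le\min(1,|h-Eh|)$, so $E\delta^4\le C/n$. By (11),

$$\|r/\lambda-e/\kappa_n\|_2\le\|e\|_4\|\delta\|_4\to0.\tag{14}$$

*The mean.* For every scalar $W$ we have $|E[uW]|\le\|S\|^{1/2}\|W\|_2$. Take expectations in the normal equation, and use exchangeability, (14) and (12):

$$E\hat\beta=\frac{E[ur]}\lambda=\frac{E[ue]}{\kappa_n}+o(1)=\frac{g-SE\hat\beta}{\kappa_n}+o(1).$$

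The errors are in Euclidean norm. Hence $E\hat\beta=(S+\kappa_nI)^{-1}g+o(1)$.

To identify $\kappa_n$, apply this to the labels $y=u^\top v$ with $|v|=1$, rescaled by the constant in (10). For these labels $\hat\beta=(I-\lambda R)v$ and $g=Sv$. Uniformity in $v$ gives

$$\|\lambda ER-\kappa_n(S+\kappa_nI)^{-1}\|\to0.\tag{15}$$

It follows that

$$\kappa_n-\lambda=\lambda Eh=\kappa_n\,n^{-1}\operatorname{tr}\big(S(S+\kappa_nI)^{-1}\big)+o(1).$$

Every limit point of $\kappa_n$ thus solves (4). So $\kappa_n\to\kappa(\lambda)$, which proves the first claim.

*The second moment.* Let $\mathbf y=(y_i)_i$, $\rho_\lambda=(r_i/\lambda)_i$ and $G=(u_i^\top u_j/n)_{i,j}$. The normal equation gives $\mathbf y=(\lambda I+G)\rho_\lambda=(\mu I+G)\rho_\mu$. Since $G$ is symmetric,

$$(\mu-\lambda)\,\rho_\lambda^\top\rho_\mu=\mathbf y^\top(\rho_\lambda-\rho_\mu).$$

Divide by $n$, take expectations, and use exchangeability and (14):

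$$(\mu-\lambda)E[e_\lambda e_\mu]=\kappa(\mu)E[ye_\lambda]-\kappa(\lambda)E[ye_\mu]+o(1).$$

By independence of $\tilde\beta$ and $(u,y)$, the first claim and (12),

$$E[ye_\lambda]=Y_n-N_\lambda+o(1),\qquad E[e_\lambda e_\mu]=Y_n-N_\lambda-N_\mu+E[\hat\beta_\lambda^\top S\hat\beta_\mu]+o(1).$$

Substitution gives (13). $\square$

With $d=\dim u$, (15) and Lemma 1 show that $d^{-1}\operatorname{tr}(S(I-\lambda R))\to\nu(\lambda)$ in probability. This is the trace limit denoted by $\nu$ in [1].

### A.2 The Linear Model

We return to the labels (1). Given $X$, all our estimators are linear in $(\beta,\varepsilon)$, so their conditional risks depend on the law of $(\beta,\varepsilon)$ only through its second moments. We may therefore take $\beta$ and $\varepsilon$ to be Gaussian. Assumption 3 gives $\|E\beta\beta^\top\|\le C/n$, and so, for deterministic $A$,[^3]

$$E|A\beta|^2\le C\|A\|_F^2/n,\qquad\operatorname{Var}(\beta^\top A\beta)\le C\|A\|^2/n.\tag{16}$$

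In particular, $\|\beta\|_2\le C$ and $\|D\beta\|_2\to0$. From now on, $V\approx W$ means $E|V-W|\to0$.

[^3]: If $\beta$ has independent coordinates with $E\beta_i^4\le C/n^2$, then (16) holds without replacing $\beta$. The proof then gives the same limits for the risk conditional on both $X$ and $\beta$.

**Lemma 3** *Let $\hat\beta_\lambda$ be a sub-model, or the flat model of Proposition 2, with its parameters $(b,c,H)$. For all $\lambda,\mu>0$,*

$$\langle\beta,\hat\beta_\lambda\rangle_\Sigma\approx b\nu(\lambda),\qquad\langle\hat\beta_\lambda,\hat\beta_\mu\rangle_\Sigma\approx\Gamma(\lambda,\mu),\qquad\|D\hat\beta_\lambda\|_2\to0.$$

**Proof of Lemma 3.** Apply Lemmas 1 and 2 conditionally on $\beta$. The label has conditional $L^4$ norm at most $C(1+|\beta|)$. By homogeneity, errors in linear quantities are multiplied by this factor, and errors in quadratic quantities by its square. After averaging over $\beta$, they still vanish in $L^2$ and $L^1$, respectively.

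Here $g$ is $\Sigma\beta$ or its $k$th block, so $Y_n-1=\beta^\top\Sigma\beta$ and $N_\lambda$ are quadratic forms in $\beta$. Replacing $\Sigma$ by $\Sigma_0$ changes their matrices by $O(\|D\|_F)$ in Frobenius norm; for the inverse, use $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$. By (16), the change in the forms vanishes in $L^1$, and

$$Y_n\approx Y,\qquad N_\lambda\approx\sum_k\beta(k)^\top\Sigma(k)^2(\Sigma(k)+\kappa I)^{-1}\beta(k)\approx b\nu(\lambda),$$

where the sum runs over the blocks in the model. The first claim follows because $\langle\beta,\hat\beta_\lambda\rangle_\Sigma=g^\top\hat\beta_\lambda\approx N_\lambda$.

For $\lambda\ne\mu$, insert these limits and $\kappa=\lambda+c(\sigma_1-\nu)$ into (13). Its right side becomes

$$\frac{b\,(\mu\nu(\mu)-\lambda\nu(\lambda))-c\,(Y-b\sigma_1)(\nu(\mu)-\nu(\lambda))}{\mu-\lambda}=\Gamma(\lambda,\mu).$$

With Lemma 1, this proves the second claim off the diagonal. Next, $\hat\beta_\lambda-\hat\beta_\mu=(\mu-\lambda)R_\mu\hat\beta_\lambda$. For $\mu>\lambda$ we thus have $E|\langle\hat\beta_\lambda,\hat\beta_\lambda-\hat\beta_\mu\rangle_\Sigma|\le C(\mu-\lambda)$, with $C$ independent of $n$ and $\mu$. Letting $n\to\infty$ and then $\mu\downarrow\lambda$ settles the diagonal.

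Finally, Lemma 1 applied to each row of $D$ gives

$$E\big|D(\hat\beta_\lambda-E[\hat\beta_\lambda\mid\beta])\big|^2\le C\|D\|_F^2/n\to0.$$

By Lemma 2, $E[\hat\beta_\lambda\mid\beta]-\bar\beta_\lambda\to0$ in $L^2$. Since $\bar\beta_\lambda=A\beta$ for a deterministic $A$ of bounded norm, (16) gives $\|D\bar\beta_\lambda\|_2\to0$. $\square$

**Proof of Propositions 1, 2 and 4.** Let $\eta=\sum_k\alpha_k\hat\beta(\lambda_k;k)-\beta$. We have $\|\eta\|_2\le C$ and $\|D\eta\|_2\to0$, so

$$|\eta|_\Sigma^2\approx\sum_k|\alpha_k\hat\beta(\lambda_k;k)-\beta(k)|_{\Sigma(k)}^2.$$

By (16), $|\beta(k)|^2_{\Sigma(k)}\approx b_k\sigma_{1,k}$. Since $\|D\beta\|_2\to0$, we also have $\beta(k)^\top\Sigma(k)\hat\beta(\lambda_k;k)\approx\langle\beta,\hat\beta(\lambda_k;k)\rangle_\Sigma$. Expand each square and apply Lemma 3. Conditional expectation preserves $L^1$ convergence, so (8) follows, summand by summand. Expanding the square for the flat model gives (9) and the risk formula of Proposition 4 in the same way.

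Lemma 3 and the Cauchy–Schwarz inequality give $\bar b\,\Gamma(\lambda,\lambda)\ge b^2\nu(\lambda)^2>0$. The best weight or scale is therefore $b\nu(\lambda)/\Gamma(\lambda,\lambda)$. The quadratic in Proposition 4 is nonnegative, so $\mathbf\Gamma$ is positive semidefinite and has $\gamma$ in its range. This gives the stated minimum.

For joint optimality, let $\lambda_*=cs/b$. By (6), $\Gamma(\lambda,\lambda_*)=b\nu(\lambda)$ for every $\lambda$. In words, $\beta-\hat\beta_{\lambda_*}$ is asymptotically orthogonal to every $\hat\beta_\lambda$. Hence

$$0\le|\alpha\hat\beta_\lambda-\hat\beta_{\lambda_*}|_\Sigma^2\approx\alpha^2\Gamma(\lambda,\lambda)-2\alpha b\nu(\lambda)+b\nu(\lambda_*).$$

The right side differs from the risk by a constant, and it vanishes at $(\alpha,\lambda)=(1,\lambda_*)$. $\square$

**Proof of Proposition 3.** At its best scale, a model lowers the risk by $Q(b,c)=b^2\nu^2/\Gamma(\lambda,\lambda)$, where $Y$ and $H$ are common to all the models. We must show that $\sum_kQ(b_k,c)>Q(\sum_kb_k,Kc)$.

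Put $J_j=\int t^j(t+\kappa)^{-2}\,dH$. From (5),

$$\nu=J_3+\kappa J_2,\qquad\nu'=-\kappa'J_2,\qquad\kappa'=1+c\kappa'J_2,\qquad b\lambda-cs=b\kappa-c(Y-b\nu).$$

Therefore

$$\Gamma(\lambda,\lambda)=b\nu+(b\lambda-cs)\nu'=bJ_3+c\kappa'J_2\,(Y-b\nu-b\kappa J_2).$$

Let $\lambda+c\to\infty$. Equation (4) forces $\kappa\to\infty$. It also gives $cJ_2\le t_{\max}/\kappa$, where $t_{\max}$ bounds the support of $H$. Thus $\kappa'\to1$, $\kappa\nu\to\sigma_2$ and $\kappa^2J_j\to\sigma_j$, so

$$Q(b,c)=(1+o(1))\,\frac{b^2\sigma_2^2}{b\sigma_3+cY\sigma_2}.\tag{17}$$

The denominator is linear in $(b,c)$. If $d_k=b_k\sigma_3+cY\sigma_2$ is its value for sub-model $k$, its value for the flat model is $\sum_kd_k$. Hence

$$\frac{\sum_kQ(b_k,c)}{Q(\sum_kb_k,Kc)}=(1+o(1))\,\psi(c),\qquad\psi(c)=\frac{(\sum_kb_k^2/d_k)(\sum_kd_k)}{(\sum_kb_k)^2}.$$

The ratio $b_k/d_k$ is strictly increasing in $b_k$, so it is not constant in $k$. By the Cauchy–Schwarz inequality, $\psi(c)>1$. Moreover, $\psi$ is continuous and tends to $K\sum_kb_k^2/(\sum_kb_k)^2>1$ as $c\to\infty$. Thus $\inf_{c\ge c_0}\psi(c)>1$, and the proposition follows. $\square$

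## References

[1] A. Didisheim, B. Kelly and S. Malamud. Deep regression ensembles. arXiv:2203.05417, 2022.

[2] E. Dobriban and S. Wager. High-dimensional asymptotics of prediction: Ridge regression and classification. *Annals of Statistics* 46, 2018.

[3] O. Ledoit and S. Péché. Eigenvectors of some large sample covariance matrix ensembles. *Probability Theory and Related Fields* 151, 2011.

[4] T. Hastie, A. Montanari, S. Rosset and R. J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Annals of Statistics* 50, 2022.

[5] B. Kelly, S. Malamud and K. Zhou. The virtue of complexity in return prediction. *Journal of Finance* 79, 2024.

[6] N. Ignatiadis and P. Lolas. σ-Ridge: Group regularized ridge regression via empirical Bayes noise level cross-validation. arXiv:2010.15817, 2020.

[7] B. S. Ruben and C. Pehlevan. Learning curves for noisy heterogeneous feature-subsampled ridge ensembles. arXiv:2307.03176, 2023.

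[8] P. Patil and J.-H. Du. Generalized equivalences between subsampling and ridge regularization. *NeurIPS*, 2023.

[9] T. Misiakiewicz and B. Saeed. A non-asymptotic theory of kernel ridge regression: Deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938, 2024.

[10] H. Dang, P. Patil and A. Rinaldo. Optimal unconstrained self-distillation in ridge regression: Strict improvements, precise asymptotics, and one-shot tuning. arXiv:2602.17565, 2026.

[11] G. H. Golub, M. Heath and G. Wahba. Generalized cross-validation as a method for choosing a good ridge parameter. *Technometrics* 21, 1979.

[12] P. Patil, Y. Wei, A. Rinaldo and R. J. Tibshirani. Uniform consistency of cross-validation estimators for high-dimensional ridge regression. *AISTATS*, 2021.

[13] A. Wei, W. Hu and J. Steinhardt. More than a toy: Random matrix models predict how real-world neural representations generalize. *ICML*, 2022.

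[14] C. Louart, Z. Liao and R. Couillet. A random matrix approach to neural networks. *Annals of Applied Probability* 28, 2018.

[15] J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.

[16] T. Stark and N. Dörnemann. Quantitative resolvent calculus for sample covariance matrices. arXiv:2610.33087, 2026.

[17] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
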